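# THE PRICE OF TINTNER'S ACTIVE APPROACH: SHARP BOUNDS FOR LOG-CONCAVE DATA

Claude

*Autonomous unpublished manuscript*

## I. Introduction

This paper takes up Section IV of Walkup and Wets [13]. They showed that the active approach of G. Tintner [12] is a stochastic program with recourse whose second stage splits into one subproblem for each activity. Under independence assumptions they reduced its objective to one-dimensional integrals. The splitting is obtained by committing the resources in fixed proportions before the data are seen. Here we determine how much of the expected return this commitment can lose.

There are $m$ resources and $n$ activities. The amount of resource $i$ is $d_i>0$. One unit of activity $j$ earns a fixed return $q_j>0$ and consumes $r_{ij}$ units of resource $i$. We suppose that $r_{ij}>0$ for $i$ in a fixed nonempty set $S_j$, and that $r_{ij}=0$ otherwise. A decision maker who waits for the data, following the *passive approach*, obtains

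$$Z_P=E\{V\},\qquad V=\max\{qy \mid Ry\le d,\ y\ge 0\},\tag{1.1}$$

where $R=(r_{ij})$. In the *active approach* a fraction $x_{ij}$ of resource $i$ is assigned to activity $j$ in advance. The equivalent deterministic program of [13] is

$$Z_A=\max\Big\{\sum_j F_j(x_{1j},\dots,x_{mj})\ \Big|\ \sum_j x_{ij}\le 1,\ x_{ij}\ge0\Big\},\tag{1.2}$$

where $F_j(x)=q_jE\{\min_{i\in S_j}x_id_i/r_{ij}\}$ for $x\in\mathbb R^m_+$. We call $\rho=Z_P/Z_A$ the *price* of the active approach.

Put $M_j=q_j\min_{i\in S_j}d_i/r_{ij}$, and suppose these variables have finite means. Since $E\{M_j\}\le Z_A\le Z_P$ and $V\le\sum_jM_j$, we have

$$1\le\rho\le n.\tag{1.3}$$

Without a condition on the distributions, (1.3) cannot be improved even for two resources. Let $M$ be large and $d_1=1$. Let $d_2=M^{2l}$ with probability $M^{-l}$ for $1\le l\le n$, and $d_2=1$ otherwise. Take $r_{1j}=1$, $r_{2j}=M^{2j}$ and $q_j=M^j$. Then $Z_P\ge n$, whereas $F_j(x)\le x_1+O(1/M)$ on the unit square. Hence $\rho\to n$ as $M\to\infty$.

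We therefore impose log-concavity. The *survival function* of a positive random vector $d$ is $G(t)=P\{d\ge t\}$, $t\ge0$. By Prékopa's theorem [10], it is log-concave whenever $d$ is a linear image of a vector with a log-concave density. A positive random variable with a log-concave survival function is said to have *increasing failure rate* (IFR). Positive constants and positive uniform, exponential and truncated normal variables are examples.

\* \* \* \* \*

We treat three forms of the problem:

(i) *log-concave resources*: $R$ is fixed and $d$ has a log-concave survival function. The components of $d$ may be dependent.

(ii) *independent resources*: $R$ is fixed and the $d_i$ are independent and IFR. This is contained in (i).

(iii) *independent technology*: $d$ is fixed, all $r_{ij}$ are positive, and the $r_{ij}^{-1}$ are independent and IFR. This is the setting of the numerical method of [13], with fixed returns and with IFR in place of absolute continuity.

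Throughout, $L=\ln(n+1)$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The supremum of $\rho$ in each form is as follows.

| Form | $m$ given | $n$ given | $m$ and $n$ given |
|---|---|---|---|
| (i) | $1+\frac\pi4(m-1)$ | $\asymp n$ | not determined here |
| (ii) | $1+\frac\pi4(m-1)$ | $\asymp L^2$ | $\asymp\min\{m,\ L\ln(2+\min\{n,m/L\})\}$ |
| (iii) | $+\infty$ | $\asymp n$ | $\asymp\min\{n,\ L+m/\ln(2+m/L)\}$ |

Thus for $m=n$ the worst price has order $\ln^2 n$ in form (ii), but order $n/\ln n$ in form (iii). The lower bound in form (iii) comes from an example satisfying every assumption of [13].

Inequalities between here-and-now and wait-and-see values go back to Madansky [8]; for the active approach see also Sengupta, Tintner and Millham [11]. Ratio bounds for restricted decision rules have since been found in other settings. Bertsimas and Goyal [3] and Bertsimas, Goyal and Sun [4] bound the loss of static and finitely adaptable solutions through the symmetry of a bounded uncertainty set. El Housni and Goyal [6] obtain logarithmic guarantees for affine rules under a worst-case objective and a budget of uncertainty. By duality, (1.1) with fixed $R$ is also a linear program with random costs. Dyer, Frieze and McDiarmid [5] bound the expected value of such programs from above.

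The closest result known to us is that of Lyons, Pemantle and Peres [7] on networks with independent exponential capacities. They prove that the expected maximum flow is at least the effective conductance, and that on trees it is at most twice the conductance. Our upper bounds compare the expected optimum with a deterministic convex program in a similar way, for arbitrary nonnegative matrices and for the wider classes of distributions above. We know of no earlier determination of the worst value of $\rho$ in any of the three forms.

Sections II, III and IV treat forms (i), (ii) and (iii) in turn. Section V extends the lower bounds for exponential resources to all concave decision rules, and gives a logarithmic converse to the inequality of [7] on arbitrary networks.

## II. Programs with Log-Concave Resources

We begin with two observations which are used throughout.

First, there are multipliers $w_i\ge0$ such that

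$$\sum_iw_i=Z_A,\qquad F_j(x)\le\sum_iw_ix_i\quad\text{for all }j\text{ and all }x\ge0.\tag{2.1}$$

To see this, let $Z(x)$ be the value of (1.2) when its right-hand sides are $x_1,\dots,x_m$. The function $Z$ is finite, concave, nondecreasing and positively homogeneous, and $F_j\le Z$. Any supergradient of $Z$ at $(1,\dots,1)$ therefore satisfies (2.1).

Second, if the $\eta_i$ are independent standard exponential variables and $a_i>0$, the Cauchy–Schwarz inequality gives

$$E\Big\{\min_i \frac{x_i\eta_i}{a_i}\Big\}=\Big(\sum_i\frac{a_i}{x_i}\Big)^{-1}\le\frac{\sum_ix_i}{\big(\sum_i\sqrt{a_i}\big)^2}.\tag{2.2}$$

**Theorem (2.3).** *Suppose $R$ is fixed and $d$ has a log-concave survival function. Then*

$$\rho\le1+\frac\pi4(m-1).$$

*For every $m$ this constant is best possible, with $n$ unrestricted, even when the $d_i$ are independent standard exponential variables.*

We use the following case of a theorem of Ball [1]. If $f\ge0$ is an even log-concave function on $\mathbb R^m$ with finite positive integral, then $s\mapsto(\int_0^\infty f(\tau s)\,d\tau)^{-1}$ is a norm.

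Take $f(t)=G(|t_1|,\dots,|t_m|)$. This function is log-concave because $G$ is log-concave and nonincreasing. It is positive near the origin and decays exponentially. The resulting norm $N$ satisfies

$$\frac1{N(s)}=E\Big\{\min_{i:\,s_i>0}\frac{d_i}{s_i}\Big\},\qquad s\ge0,\ s\ne0.\tag{2.4}$$

**Lemma (2.5).** *Suppose $\lambda>0$ and $\lambda s\le N(s)$ for all $s\ge0$. Then $\lambda_iE\{d_i\}\le1$ for each $i$, and*

$$\sqrt{\lambda_i\lambda_l}\;E\{\sqrt{d_id_l}\}\le\frac\pi4\qquad(i\ne l).$$

*Proof.* Let $e_i$ be the $i$-th unit vector. The first statement is $\lambda_i\le N(e_i)=1/E\{d_i\}$. For the second, use the identity

$$\sqrt{ab}=\frac14\int_0^\infty\min\Big\{a,\frac bu\Big\}\frac{du}{\sqrt u},$$

which is checked by splitting the integral at $u=b/a$. Together with (2.4) it gives

$$E\{\sqrt{d_id_l}\}=\frac14\int_0^\infty\frac{du}{\sqrt u\,N(e_i+ue_l)}\le\frac14\int_0^\infty\frac{du}{\sqrt u\,(\lambda_i+u\lambda_l)}=\frac{\pi}{4\sqrt{\lambda_i\lambda_l}}.\quad\|$$

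*Proof of Theorem (2.3).* Let $w>0$ be any vector satisfying the inequalities in (2.1). For $s>0$, substitute $x_i=r_{ij}/s_i$ in them. By (2.4),

$$\frac{q_j}{N(s)}\le F_j(x)\le\sum_i\frac{w_ir_{ij}}{s_i}.$$

Fix a realization of $d$. Multiplying by $y_j$, where $y$ is optimal in (1.1), and summing on $j$ yields

$$V\le N(s)\sum_i\frac{w_id_i}{s_i}\qquad\text{for every }s>0.$$

Choose $s>0$ to minimize $N(s)+\sum_iw_id_i/s_i$. The minimum exists because this convex function tends to infinity at the boundary of the orthant and at infinity. At the minimum, the numbers $\lambda_i=w_id_i/s_i^2$ form a subgradient of the norm $N$. Consequently $\lambda$ satisfies the hypothesis of Lemma (2.5), and

$$N(s)=\lambda s=\sum_i\frac{w_id_i}{s_i}=\sum_i\sqrt{\lambda_iw_id_i}.$$

The vector $\lambda$ depends on the realization, but the lemma removes it from each term of the square:

$$V\le\Big(\sum_i\sqrt{\lambda_iw_id_i}\Big)^2\le\sum_iw_i\frac{d_i}{E\{d_i\}}+\frac\pi4\sum_{i\ne l}\sqrt{w_iw_l}\,\frac{\sqrt{d_id_l}}{E\{\sqrt{d_id_l}\}}.$$

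Take expectations and use $\sum_{i\ne l}\sqrt{w_iw_l}\le(m-1)\sum_iw_i$. Letting $w$ decrease to the multipliers of (2.1) proves the bound.

For sharpness, let the $d_i$ be independent standard exponential variables. Let $r^1,r^2,\dots$ be dense in the positive orthant. Use the first $n$ of these vectors as the columns of $R$, and give a column $r$ the return $q(r)=(\sum_i\sqrt{r_i})^2$. By (2.2), $Z_A\le m$.

As $n\to\infty$, the value $V$ increases to a limit which is at least

$$\sup_j\ q(r^j)\min_i\frac{d_i}{r^j_i}\ \ge\ q(d).$$

Since $E\{\sqrt{d_i}\}=\sqrt\pi/2$, monotone convergence gives $\lim Z_P\ge m+\frac\pi4m(m-1)$. $\|$

If we bound only the number of resources used by each activity, the factor $\pi/4$ disappears.

**Proposition (2.6).** *Among programs of form (i) with $|S_j|\le k$ for all $j$, and with $m$ and $n$ unrestricted, the supremum of $\rho$ is $k$.*

*Proof.* Let $\mu=E\{d\}$, and let $y$ solve (1.1) for $d=\mu$. Since $V$ is concave in $d$, we have $Z_P\le qy$. The shares $x_{ij}=r_{ij}y_j/\mu_i$ are feasible and give activity $j$ the expected return

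$$\frac{q_jy_j}{N\big(\sum_{i\in S_j}\mu_ie_i\big)}\ge\frac{q_jy_j}k,$$

because $N(\mu_ie_i)=1$. (For independent components this use of the triangle inequality is the series-system bound of Marshall and Proschan [9].) Hence $\rho\le k$.

Conversely, take independent standard exponential resources. Take as columns the incidence vectors of all $k$-element sets, each with return $k^2$. By (2.2), $Z_A\le m$. Whenever $k\max_id_i\le\sum_id_i$, the vector $d$ is a nonnegative combination of the columns, so that $V=k\sum_id_i$. This event has probability tending to 1 as $m\to\infty$. Therefore $\liminf Z_P/m\ge k$. $\|$

In terms of $n$ alone, log-concavity improves (1.3) by at most a constant factor.

**Proposition (2.7).** *For every $n\ge2$ there is a program of form (i), with $2^{\lfloor n/2\rfloor}$ resources, unit returns and a matrix of zeros and ones, for which $\rho\ge(n+1)/4$.*

*Proof.* Let $k=\lfloor n/2\rfloor$. Take independent variables $\eta,X_1,\dots,X_k$, where $\eta$ is standard exponential and each $X_j$ has density $e^{-|x|}/2$. Put $T=\eta+\sum_j|X_j|$. The vector $(T,X)$ has the log-concave density $2^{-k}e^{-t}$ on the cone $t\ge\sum_j|x_j|$.

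Index the resources by $\sigma\in\{-1,1\}^k$, and set

$$d_\sigma=T-\sum_j\sigma_jX_j=\eta+2\sum_j(-\sigma_jX_j)^+.$$

Since $d$ is a linear image of $(T,X)$, its survival function is log-concave.

Index the activities by pairs $(j,\delta)$ with $1\le j\le k$ and $\delta=\pm1$. Activity $(j,\delta)$ uses one unit of each resource $\sigma$ with $\sigma_j=-\delta$. The levels $y_{j\delta}=2(\delta X_j)^++\eta/k$ consume exactly $d_\sigma$ of resource $\sigma$. Hence $Z_P\ge2k+2$.

Signed permutations of the coordinates preserve the problem. They act transitively on the pairs consisting of a resource and an activity which uses it. By concavity it is therefore optimal in (1.2) to divide each resource equally among its $k$ users. Activity $(j,\delta)$ then attains the level

$$\frac1k\min_{\sigma_j=-\delta}d_\sigma=\frac{\eta+2(\delta X_j)^+}{k},$$

whose mean is $2/k$. Thus $Z_A=4$ and $\rho\ge(k+1)/2$.

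If $n$ is odd, duplicate one activity. This changes neither value, since each $F_j$ is superadditive. $\|$

## III. Programs with Independent Resources

Independence changes the dependence on $n$ from linear to the square of a logarithm.

**Theorem (3.1).** *Over all programs with $m$ resources and $n$ activities in which $R$ is fixed and the $d_i$ are independent and IFR,*

$$\sup\rho\ \asymp\ \min\big\{m,\ L\ln(2+\min\{n,m/L\})\big\}.$$

*In particular $\rho\le C\ln^2(n+1)$, whatever the number of resources. The order is attained with standard exponential resources and a matrix of zeros and ones.*

The proof is at the end of the section. We first give the example, which gains one logarithm from a choice among blocks of resources and another from using blocks of many sizes.

**Proposition (3.2).** *For integers $k\ge1$ and $h\ge0$ there is a program with $m=2k\cdot2^h$ independent standard exponential resources, at most $4^k2^h$ activities and a matrix of zeros and ones, such that*

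$$\rho\ge\frac{\ln2}{8}\,k(h+1).$$

*Proof.* For each scale $s=0,\dots,h$, partition the resources into blocks of size $2^s$. Partition these blocks into $2^{h-s}$ groups of $2k$ blocks each. For every choice of $k$ blocks from one group, introduce an activity which uses one unit of each resource in those blocks and has return $(k2^s)^2$.

There are $\binom{2k}{k}(2^{h+1}-1)\le4^k2^h$ activities. By (2.2), $F_j(x)\le\sum_ix_i$ for each of them, so $Z_A\le m$.

Call a block of scale $s$ *good* if all its resources satisfy $d_i\ge2^{-s}\ln2$. The blocks of one scale are good independently, each with probability $1/2$. A group therefore contains at least $k$ good blocks with probability at least $1/2$. In every such group, run one activity made of good blocks at the level $2^{-s-1}\ln2$.

These levels are feasible simultaneously over all scales. Resource $i$ is used at most once at each scale, and only at scales with $2^{-s}\ln2\le d_i$. The corresponding levels sum to at most $d_i$.

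The expected return from scale $s$ is at least

$$2^{h-s}\cdot\tfrac12\cdot(k2^s)^2\cdot2^{-s-1}\ln2=\frac{\ln2}8\,km.$$

Summing on $s$ completes the proof. $\|$

For the upper bound we express IFR variables through exponential ones. If $b$ is IFR, put

$$\varphi(u)=\sup\{t\mid P\{b\ge t\}\ge e^{-u}\},\qquad u>0.$$

Then $b$ has the distribution of $\varphi(\eta)$ with $\eta$ standard exponential. The function $\varphi$ is positive and nondecreasing. It is concave because $-\ln P\{b\ge t\}$ is convex. Hence

$$\frac{\varphi(\theta)}{\varphi(u)}\ge\frac{\theta}{\max\{\theta,u\}}\qquad(\theta,u>0).\tag{3.3}$$

In both forms (ii) and (iii) we may accordingly write

$$b_{ij}=q_jd_i/r_{ij}=\varphi_{ij}(\eta_{ij}),\qquad i\in S_j,$$

where for each $j$ the variables $\eta_{1j},\dots,\eta_{mj}$ are independent and standard exponential. In form (ii), $\eta_{ij}=\eta_i$ does not depend on $j$. The next two lemmas apply to both forms. The first of them eliminates the functions $\varphi_{ij}$ from the problem.

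**Lemma (3.4).** *In forms (ii) and (iii) there are numbers $v_i>0$ with $\sum_iv_i=3Z_A$ and with the following properties. Define $u_{ij}$ by $u_{ij}\varphi_{ij}(u_{ij})=v_i$ for $i\in S_j$, and put $u_{ij}=0$ otherwise.*

*(a) For every $j$, $\sum_iu_{ij}>1$.*

*(b) Choose numbers $0\le\theta_{ij}\le u_{ij}$ with $\sum_i\theta_{ij}=1$, and put*

$$\kappa_{ij}=\frac{\theta_{ij}^2}{\max\{\theta_{ij},\eta_{ij}\}}.$$

*Then for every realization and every vector $g\ge0$,*

$$V\cdot\min_j\sum_ig_i\kappa_{ij}\le\sum_iv_ig_i.\tag{3.5}$$

*Proof.* With $w$ as in (2.1), take $v_i=ew_i+(3-e)Z_A/m$. The numbers $u_{ij}$ are well defined because $u\varphi_{ij}(u)$ increases continuously from $0$ to $\infty$.

Suppose $\sum_iu_{ij}\le1$. Put $x_i=1/\varphi_{ij}(u_{ij})$ on $S_j$ and $x_i=0$ elsewhere. Then

$$F_j(x)\ge P\{\eta_{ij}\ge u_{ij}\text{ for all }i\}\ge1/e.$$

On the other hand $\sum_iw_ix_i<\sum_iv_ix_i/e=\sum_iu_{ij}/e\le1/e$. This contradicts (2.1) and proves (a).

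For (b), let $y$ be optimal in (1.1) and put $z_j=q_jy_j$. The constraint for resource $i$ reads $\sum_{j:\,i\in S_j}z_j/b_{ij}\le1$. When $\theta_{ij}>0$, (3.3) gives

$$\frac{v_i}{b_{ij}}\ge\frac{\theta_{ij}\varphi_{ij}(\theta_{ij})}{\varphi_{ij}(\eta_{ij})}\ge\kappa_{ij}.$$

Hence $\sum_jz_j\kappa_{ij}\le v_i$. Multiply by $g_i$ and sum on $i$. $\|$

For a given $j$, we call $\sum_{i\in S}\theta_{ij}$ the *mass* of a set $S$ of resources.

**Lemma (3.6).** *In forms (ii) and (iii):*

*(a) If an event $B$ has probability at most $ne^{-3L}$, then $E\{V1_B\}\le5Z_A$.*

*(b) If $S$ has mass at least $1/4$ for activity $j$, then with probability at least $1-e^{-3L}$,*

$$\sum_{i\in S}\kappa_{ij}\ge\frac1{16(1+2|S|+6L)}.$$

*Proof.* The variable $M_j$ is a minimum of independent IFR variables, so it is IFR. Write it as $\varphi(\eta)$. Then $\varphi(1)\le eE\{M_j\}\le eZ_A$, and (3.3) gives $M_j\le eZ_A\max\{1,\eta\}$. Thus $E\{M_j^2\}\le3e^2Z_A^2<25Z_A^2$. Since $V\le\sum_jM_j$ and $P\{B\}\le n^{-2}$, part (a) follows from the Cauchy–Schwarz inequality.

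The same inequality gives

$$\sum_{i\in S}\kappa_{ij}\ge\frac{(1/4)^2}{1+\sum_{i\in S}\eta_{ij}}.$$

As $E\{e^{\eta/2}\}=2$, the sum in the denominator exceeds $2|S|+6L$ with probability at most $2^{|S|}e^{-|S|-3L}\le e^{-3L}$. $\|$

We also need the standard Chernoff bound. If $W$ is a sum of independent variables with values in $[0,\beta]$ and $E\{W\}\ge\mu$, then

$$P\{W<\mu/2\}\le e^{-\mu/(8\beta)}.\tag{3.7}$$

**Lemma (3.8).** *Consider form (ii), and put $K=200L$. Suppose there are numbers $a_i\ge0$ and $D\ge1$ such that, for every $j$,*

- *$\min\{\theta_{ij},1/K\}\le Da_i$ for all $i$, and*
- *the set $\{i\mid\theta_{ij}<a_i/2\}$ has mass at most $1/2$.*

*Then $\rho\le CL(1+\ln D)$.*

*Proof.* We apply (3.5) with the random vector

$$g_i=1+\frac{1_{\{\eta_i\le DKa_i\}}}{\max\{\eta_i,Ka_i\}}.$$

The exponential density is at most 1, so $E\{g_i\}\le2+\ln D$.

Fix $j$, and write $Y_j=\sum_ig_i\kappa_{ij}$. At least one of the sets

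$$S=\{i\mid\theta_{ij}>1/K\},\qquad S'=\{i\mid\theta_{ij}>0,\ a_i/2\le\theta_{ij}\le1/K\}$$

has mass at least $1/4$.

Suppose $S$ does. Since $|S|<K$ and $g_i\ge1$, Lemma (3.6b) gives $Y_j\ge c/L$ with probability at least $1-e^{-3L}$.

Suppose instead that $S'$ does. Let $W$ count the $i\in S'$ with $\eta_i\le K\theta_{ij}$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, we have $E\{W\}\ge K/8$. By (3.7), $W\ge K/16$ except with probability at most $e^{-K/64}\le e^{-3L}$. Every index counted by $W$ satisfies

$$\eta_i\le DKa_i,\qquad g_i\ge\frac1{2K\theta_{ij}},\qquad\kappa_{ij}\ge\frac{\theta_{ij}}K.$$

It therefore contributes at least $1/(2K^2)$ to $Y_j$, and $Y_j\ge1/(32K)$ whenever $W\ge K/16$.

It follows that $\min_jY_j\ge c/L$ outside an event of probability at most $ne^{-3L}$. By (3.5) and Lemma (3.6a),

$$Z_P\le(L/c)\cdot3Z_A(2+\ln D)+5Z_A.\quad\|$$

*Proof of Theorem (3.1).* The second condition of Lemma (3.8) holds whenever $\sum_ia_i=1$. We may therefore use either of the choices

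$$a_i=\frac1n\sum_j\theta_{ij},\quad D=n;\qquad\text{or}\qquad a_i=\frac1m,\quad D=\max\{1,m/K\}.$$

Together they give $\rho\le CL\ln(2+\min\{n,m/L\})$. Theorem (2.3) gives $\rho\le m$.

For the lower bound we may assume $m\ge2$ and $n\ge16$, since otherwise the asserted order is bounded and $\rho\ge1$. Apply Proposition (3.2) with

$$k=\big\lfloor\min\{m/2,\tfrac14\log_2n\}\big\rfloor,\qquad h=\big\lfloor\log_2\min\{m/(2k),\sqrt n\}\big\rfloor.$$

The example has at most $m$ resources and $n$ activities. Unused resources and duplicate activities bring it to the exact size without changing $\rho$.

If $m<\frac12\log_2n$, then $k\asymp m$. Otherwise $k\asymp L$ and $h+1\asymp\ln(2+\min\{n,m/L\})$. In either case $k(h+1)$ has at least the asserted order. $\|$

## IV. Programs with Independent Technology

We now turn to the case for which Walkup and Wets give their integral formula. Here one example is extremal, up to a constant factor, for every $m$ and $n$.

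**Theorem (4.1).** *Put $\ell=\ln(2+m/L)$. Over all programs with $m$ resources and $n$ activities in which $d$ is fixed and the $r_{ij}^{-1}$ are independent and IFR,*

$$\sup\rho\ \asymp\ \min\{n,\ L+m/\ell\}.$$

*The order is attained when $d_i=q_j=1$ and the $r_{ij}^{-1}$ are independent standard exponential variables.*

*Proof of the upper bound.* In view of (1.3), it suffices to prove $\rho\le C(L+m/\ell)$. By (3.5) with $g_i=1$ and Lemma (3.6a), this will follow if for each $j$

$$P\Big\{\sum_i\kappa_{ij}<\frac{c}{L+m/\ell}\Big\}\le e^{-3L}.\tag{4.2}$$

Put $t=m/L$. If $t$ is below an absolute constant, (4.2) follows from Lemma (3.6b) applied to the set of all resources. We may thus assume that $t$ is so large that, with $\varepsilon=t^{-1/2}$,

$$\ell/m\le\varepsilon,\qquad\frac{\ln t}{8e}\ge\frac\ell{24},\qquad\sqrt t\ge576.$$

The first requirement can be met because $m\varepsilon=L\sqrt t\ge\sqrt t\,\ln2$.

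The indices with $\theta_{ij}<1/(2m)$ have mass at most $1/2$. Hence one of the sets

$$S=\{i\mid\theta_{ij}>\ell/m\},\qquad S'=\{i\mid1/(2m)\le\theta_{ij}\le\ell/m\}$$

has mass at least $1/4$. If $S$ does, then (4.2) follows from Lemma (3.6b), since $|S|<m/\ell$.

If $S'$ does, put

$$W=\sum_{i\in S'}\frac{\theta_{ij}}{\max\{\varepsilon,\eta_{ij}\}},$$

so that $\sum_i\kappa_{ij}\ge W/(2m)$. Each term of $W$ is at most $\ell/(m\varepsilon)$, and

$$E\{W\}\ge\frac1{4e}\int_\varepsilon^1\frac{du}u=\frac{\ln t}{8e}\ge\frac\ell{24}.$$

By (3.7), $W\ge\ell/48$ except with probability at most $e^{-m\varepsilon/192}\le e^{-3L}$. This proves (4.2). $\|$

*Proof of the lower bound.* Consider the exponential example, in which $b_{ij}=r_{ij}^{-1}$. By (2.2), $F_j(x)\le m^{-2}\sum_ix_i$, so $Z_A\le1/m$.

The $M_j$ are independent exponential variables of mean $1/m$. Running only the best activity therefore gives $Z_P\ge(1+\frac12+\dots+\frac1n)/m$, and hence $\rho\ge L$.

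We next show that for every $\varepsilon>0$,

$$\rho\ge\frac k{16},\qquad\text{where}\quad k=\min\Big\{ne^{-\varepsilon m},\ \frac m{\ln(1+1/\varepsilon)}\Big\}.\tag{4.3}$$

We select activities at random and then discard some of them. This is the method of alteration, used for packing programs by Bansal, Korula, Nagarajan and Srinivasan [2].

If $\min_ib_{ij}\ge\varepsilon$, *mark* activity $j$ with probability $k/(ne^{-\varepsilon m})$, using an independent coin. The activities are then marked independently, each with probability $k/n$. Given that $j$ is marked, its entries $b_{ij}$ are independent copies of $\varepsilon+\eta$.

Let $\alpha_{ij}=r_{ij}$ if $j$ is marked, and $\alpha_{ij}=0$ otherwise. Since the exponential density is at most 1 and $1/(\varepsilon+u)$ is decreasing,

$$E\{\alpha_{ij}\}\le\frac kn\int_0^1\frac{du}{\varepsilon+u}\le\frac mn.$$

*Discard* a marked activity $j$ if for some $i$

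$$\sum_{l=1}^n\min\{\alpha_{il},\alpha_{ij}\}>8m.\tag{4.4}$$

Condition on column $j$ and on its being marked. Since $e^u\le1+2u$ on $[0,1]$, for $l\ne j$ we have

$$E\big\{\exp\big(b_{ij}\min\{\alpha_{il},\alpha_{ij}\}\big)\big\}\le1+2b_{ij}m/n.$$

The corresponding factor for $l=j$ is $e$. By Markov's inequality, (4.4) has conditional probability at most $\exp(1-6mb_{ij})$. Averaging over $b_{ij}$ gives at most $e/(6m+1)$. Summing on $i$, we find that a marked activity is discarded with probability less than $e/6<1/2$. On average, at least $k/2$ marked activities survive.

Run every survivor at the level $1/(8m)$. To check the constraint for resource $i$, take the survivor $j$ with the largest $\alpha_{ij}$. Since (4.4) fails for this $j$, the coefficients of all survivors in row $i$ sum to at most $8m$. The levels are therefore feasible, and $Z_P\ge k/(16m)$. This proves (4.3).

It remains to choose $\varepsilon$.

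- If $n\le m^2$, take $\varepsilon=1/m$. Then $k=\min\{n/e,\ m/\ln(1+m)\}$, and in this range $\ell\ge c\ln(1+m)$.
- If $n>m^2$, take $\varepsilon=(\ln n)/(2m)$. Then $ne^{-\varepsilon m}=\sqrt n>m$, and $\ln(1+1/\varepsilon)\le\ln(1+4m/L)\le2\ell$.

In both cases $\rho\ge c\min\{n,m/\ell\}$. Combined with $\rho\ge L$, this gives the lower bound. $\|$

In particular, when $m\ge nL$ the active approach earns only a fraction $O(1/n)$ of the passive value in this example. Yet its objective is known in closed form, by (2.2).

## V. Concave Decision Rules and Network Flows

For fixed $R$, the active approach prescribes levels which are concave functions of $d$. One might hope to avoid the lower bounds by choosing other concave functions. The following observation shows that this is impossible for rules which are feasible on the whole positive orthant.

**Proposition (5.1).** *Let $R$ be fixed. Suppose $y_1,\dots,y_n$ are nonnegative concave functions on $\{d>0\}$ with $Ry(d)\le d$ for every $d>0$. Then there are shares $x_{ij}$, feasible in (1.2), such that*

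$$y_j(d)\le\min_{i\in S_j}x_{ij}d_i/r_{ij}\qquad\text{for all }j\text{ and all }d>0.$$

*Proof.* A nonnegative concave function on the orthant is nondecreasing, and satisfies $y_j(\tau d)\ge\tau y_j(d)$ for $0<\tau\le1$. Put $x_{ij}=\sup_{d>0}r_{ij}y_j(d)/d_i$. We need only show that $\sum_jx_{ij}\le1$.

Fix $i$ and arbitrary points $d^1,\dots,d^n>0$. Let $\varepsilon=\min_jd^j_i$, and let $d$ be the componentwise maximum of the vectors $(\varepsilon/d^j_i)d^j$. Then

$$\varepsilon=d_i\ge\sum_jr_{ij}y_j(d)\ge\varepsilon\sum_j\frac{r_{ij}y_j(d^j)}{d^j_i}.$$

Take the supremum over each $d^j$. $\|$

Independent exponential resources have full support, and concave functions are continuous on the open orthant. For such resources, almost sure feasibility of a concave rule thus implies the hypothesis of the proposition. The lower bounds in Theorem (2.3), Proposition (2.6) and Theorem (3.1) consequently hold for the best concave decision rule.

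The example of Proposition (3.2) gives different returns to activities of different scales. For a matrix of zeros and ones, the second logarithm cannot occur without such differences.

**Proposition (5.2).** *Over programs of form (ii) with $m$ resources, $n$ activities, unit returns and a matrix of zeros and ones, $\sup\rho\asymp\min\{m,L\}$.*

*Proof.* Here $b_{ij}=d_i$ for $i\in S_j$. The numbers $u_{ij}$ of Lemma (3.4) therefore have a common value $u_i$ for all activities which use resource $i$. Put $a_i=\min\{1,u_i\}$, with $a_i=0$ for unused resources.

By Lemma (3.4a), $\sum_{i\in S_j}a_i\ge1$. Choose a minimal subset of $S_j$ on which the sum $\sigma_j$ of the $a_i$ is at least 1. Then $\sigma_j\le2$. Set $\theta_{ij}=a_i/\sigma_j$ on this subset and $\theta_{ij}=0$ elsewhere. Lemma (3.8) applies with $D=1$ and gives $\rho\le CL$. Theorem (2.3) gives $\rho\le m$.

For the lower bound take $h=0$ in Proposition (3.2), choose $k$ as in the proof of Theorem (3.1), and divide all returns by $k^2$. $\|$

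**Corollary (5.3).** *Let a finite undirected network have $n\ge1$ simple paths between two distinct terminals. Give its edges independent exponential capacities with means $\mu_i$. Let $\mathcal C$ be the effective conductance between the terminals when edge $i$ has conductance $\mu_i$. Then*

$$\mathcal C\le E\{\text{maximum flow}\}\le C\ln(n+1)\,\mathcal C.$$

*Proof.* The first inequality is the theorem of [7]. For the second, regard the edges as resources and the paths as activities, so that $V$ is the maximum flow.

Let $\delta_i$ be the absolute potential difference across edge $i$ when a unit voltage is applied between the terminals. Every path satisfies $\sum_{i\in S_j}\delta_i\ge1$. By the Cauchy–Schwarz inequality,

$$F_j(x)=\Big(\sum_{i\in S_j}\frac1{x_i\mu_i}\Big)^{-1}\le\sum_{i\in S_j}x_i\mu_i\delta_i^2.$$

Hence $Z_A\le\sum_i\mu_i\delta_i^2=\mathcal C$, and Proposition (5.2) applies. $\|$

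We do not claim that the logarithm in Corollary (5.3) is the best order for networks. We also leave open the joint order in $m$ and $n$ for form (i), since the example of Proposition (2.7) uses exponentially many resources.
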